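# EXPONENTIAL BOUNDS AND THE LAW OF THE ITERATED LOGARITHM FOR MARTINGALES OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence is a martingale of order $k$ if any $k+1$ of its terms form a martingale. We show that the partition bound of Ostrovsky and Sirota fails for every finite $k$, and holds again once a logarithmic factor is inserted. For sequences of order $k$ with $N(0,n)$ marginals, the worst-case value of $\limsup S(n)/\sqrt{2n\log\log n}$ lies between $\sqrt2$ and $(2+3/\sqrt k)^{1/2}$. Its limit as $k\to\infty$ is therefore $\sqrt2$, whereas its value for martingales is $1$.

## 1. Introduction. Notation. Statement of the problem.

Let $S(n)$, $n\ge1$, be centered random variables with standard deviations $\sigma(n)\in(0,\infty)$, and let $v(n)$ be a positive increasing sequence. For $u>0$ put

$$W(v;u)=\mathbf P\Big(\sup_n\frac{S(n)}{\sigma(n)v(n)}>u\Big).$$

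Suppose that

$$\sup_n\mathbf P(|S(n)|>x\sigma(n))\le2\exp(-\phi^*(cx)),\qquad x\ge0,\tag{1}$$

where $\phi^*$ is finite, convex and increasing, with $\phi^*(0)=0$. Ostrovsky and Sirota [1] proved that if $S$ is a martingale, then

$$W(v;u)\le\inf_R\sum_j\exp\Big(-\phi^*\Big(c'u\,\frac{\sigma(A(j))v(A(j))}{\sigma(B(j))}\Big)\Big).\tag{2}$$

Here $R$ runs over the partitions of the positive integers into intervals $[A(j),B(j)]$. In [1], $\phi^*$ is the Young–Fenchel transform of the function that defines a space $B(\phi)$. An upper law of the iterated logarithm (LIL) follows from (2).

Condition (1) concerns one-dimensional distributions only. The joint law enters through Doob's inequality, both in [1] and in the later treatment [2]. It is therefore natural to ask whether a condition on distributions of bounded dimension would suffice.

Call an integrable sequence a *martingale of order $k$* if

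$$\mathbf E\big[S(n+1)-S(n)\mid S(t_1),\dots,S(t_k)\big]=0\quad\text{for all } t_1,\dots,t_k\le n\tag{3}$$

and all $n$. By telescoping, this says that any $k+1$ terms, not necessarily consecutive, form a martingale. A sequence of every order is a martingale. We say that $S$ has *growing order* if, for each $k$, (3) holds for all sufficiently large $n$.

**Our aim is to find how much of (2), and of the constant in the LIL, survives under condition (3).**

Order one is the weak martingale property of Nelson [3]. It makes the increments orthogonal, so the Rademacher–Menshov inequality gives a maximal inequality for $N$ terms with a loss of $\log^2N$. For martingales there is no loss. For sums with limited independence of the steps, Narayanan [4] showed that the loss occurs under pairwise independence and disappears under 4-wise independence. To our knowledge, its size under (3) with large $k$ has not been determined in the literature.

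We prove that for every $k$ the loss is at least of order $\log N/\log\log N$, and at most of order $(\log N)^{1+3/\sqrt k}$. This changes the constant in the LIL. Let $c(k)$ be the least number such that

$$\limsup_{n\to\infty}\frac{S(n)}{\sqrt{2n\log\log n}}\le c(k)\quad\text{a.s.}$$

for all martingales of order $k$ with $S(n)\sim N(0,n)$. Theorems 2 and 4 give

$$\sqrt2\le c(k)\le\sqrt{2+\min(1,3/\sqrt k)}.\tag{4}$$

For sequences of growing order the corresponding constant is exactly $\sqrt2$, and it is attained. For martingales it is $1$.

The letters $C,c$ denote positive constants that may change from line to line.

## 2. Results.

Put $\kappa(k)=1+\min(1,3/\sqrt k)$.

**Theorem 1.** *Let $X_0,\dots,X_N$ be a martingale of order $k$. For all real $z$ and $\beta>0$,*

$$\mathbf P\big(\max_tX_t>z+\beta\big)\le C(k)\,[\log(N+2)]^{\kappa(k)}\,\beta^{-2}\,\mathbf E(X_N-z)_+^2.\tag{5}$$

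The proof uses the dyadic chaining of Rademacher and Menshov and the discrete Tanaka formula. Ordinary chaining charges the same local time once in each dyadic generation. Step 3 shows that the charges actually needed overlap much less.

**Proof.** After an affine change of variable, $z=-2$ and $\beta=3$. By Jensen's inequality, $\mathbf P(X_0>0)\le\frac14\mathbf E(X_N+2)_+^2$. It remains to estimate the probability of

$$E=\{X_0\le0,\ \max_tX_t>1\}.$$

Take an integer $L\ge1$ with $2^L>N$, and put $X_t=X_N$ for $t>N$.

*Step 1. Local time.* Let $\mathcal D_j$, $0\le j\le L$, be the family of dyadic subintervals of $[0,2^L]$ of length $2^{L-j}$. For $I=[p,q]$ set

$$\ell_I(y)=(X_q-y)_+-(X_p-y)_+-\mathbf 1\{X_p>y\}(X_q-X_p).$$

This equals $(X_q-y)_+$ if $y\ge X_p$, and $(y-X_q)_+$ otherwise.

For an integer $0\le t<2^L$, let $t_j$ be $t$ rounded down to a multiple of $2^{L-j}$, and write $x_j=X_{t_j}$. Thus $x_0=X_0$ and $x_L=X_t$. Either $t_j=t_{j+1}$ or $[t_j,t_{j+1}]\in\mathcal D_{j+1}$. On triples $(\omega,t,y)$ define the positive measure

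$$Q(d\omega,\{t\},dy)=\ell_{[t,t+1]}(y)\,\mathbf P(d\omega)\,dy.$$

Call a bounded function $g\ge0$ *$i$-local* if it is a Borel function of $y$ and of a fixed set of at most $k-1$ of the variables $x_0,\dots,x_i$. For $I=[p,q]\in\mathcal D_i$, such a function has one value $g_I(y)$ for all $p\le t<q$. By (3), the terms containing the indicators have expectation zero, and so

$$\mathbf E\,g_I(y)\sum_{t=p}^{q-1}\ell_{[t,t+1]}(y)=\mathbf E\,g_I(y)\big[(X_q-y)_+-(X_p-y)_+\big]=\mathbf E\,g_I(y)\ell_I(y).$$

Hence

$$\int g\,dQ=\sum_{I\in\mathcal D_i}\mathbf E\int g_I(y)\ell_I(y)\,dy.\tag{6}$$

In particular, $V:=Q(y\ge-2)\le\frac12\mathbf E(X_N+2)_+^2$. We may assume that this is finite.

Suppose now that $w\ge0$ and that an $i$-local function $g$ vanishes unless $y\ge x_i+w$. Then

$$\int g(y)\,dQ\le\int g(y+w)\,dQ.\tag{7}$$

Indeed, when (6) is applied to either side, only levels $y\ge x_i=X_p$ occur. On that half-line $\ell_I(y)=(X_q-y)_+$ is nonincreasing.

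*Step 2. The case $k<9$.* Let $\bar x$ be the point of $[0,1]$ nearest to $x$. Then $\int_0^1\ell_I\,dy\ge\frac12(\bar X_q-\bar X_p)^2$. On $E$, choose $t\le N$ with $X_t>1$. Since $\sum_j(\bar x_{j+1}-\bar x_j)=1$, the Cauchy–Schwarz inequality gives

$$\frac1{2L}\le\sum_{j=1}^L\sum_{I\in\mathcal D_j}\int_0^1\ell_I\,dy.$$

By (6), $\mathbf P(E)\le2L^2V$. With the least admissible $L$, this proves (5) for $k<9$.

*Step 3. The overlap estimate.* Let $k\ge9$, $s=\lfloor\sqrt k\rfloor$ and $d=s^2$. Take $L=m^d$, where $m\ge2$ is the least integer for which $2^L>N$. Then $L\le C(k)\log(N+2)$. Put

$$\theta_a=\frac{m^a}{4dL}\quad(0\le a<d),\qquad j[b]=m^b\lfloor j/m^b\rfloor\quad(b\ge0).$$

Call an index $0\le j<L$ *$a$-good* if

$$x_j\ge-1\quad\text{and}\quad x_j-x_{j[b]}\ge\theta_b\ \text{ whenever } a+s\le b<d.$$

An $a$-good index is $b$-good for all $b\ge a$. Define

$$G_{a,j}=\{j\text{ is }a\text{-good},\ |y-x_j|\le\theta_a\},\qquad n_a=m^{-a}\sum_{j<L}Q(G_{a,j}).$$

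Note that $y\ge-2$ on $G_{a,j}$. We claim that

$$n_a\le m^sV+4m\sum_{a+s\le b<d}n_b.\tag{8}$$

Fix a triple $(\omega,t,y)$ that belongs to some $G_{a,j}$, and let $j^*$ be the largest such $j$. At most $m^{a+s}$ indices satisfy $j[a+s]=j^*[a+s]$.

For any other $j$ with $(\omega,t,y)\in G_{a,j}$, let $b$ be the largest integer with $j[b]\ne j^*[b]$. Then $a+s\le b<d$. The index $i=j^*[b]$ satisfies $j<i<L$, and it is one of the numbers $j[b]+lm^b$, $1\le l<m$. Since $j^*$ is $a$-good,

$$y-x_i\ge\theta_b-\theta_a\ge\theta_b/2.$$

Consequently

$$m^an_a\le m^{a+s}V+\sum_{a+s\le b<d}\ \sum_{j<L}\ \sum_iQ\big(G_{a,j}\cap\{y\ge x_i+\theta_b/2\}\big),$$

where for given $b,j$ the last sum has fewer than $m$ terms, all with $i>j$.

The indicator of the last event is $i$-local, because it involves at most $d-s+2\le k-1$ of the variables $x_0,\dots,x_i$. By (7), for each $w\in[0,\theta_b/2]$ the measure of this event is at most

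$$Q(j\text{ is }a\text{-good},\ |y+w-x_j|\le\theta_a).$$

Average over $w$. For a fixed triple, the admissible values of $w$ have total length at most $2\theta_a$, and there are none unless $|y-x_j|\le\theta_b$. The average is therefore at most $4m^{a-b}Q(G_{b,j})$. This proves (8).

Each use of (8) raises the index by at least $s$, which can happen at most $s-1$ times. Hence

$$n_a\le m^s(1+4md)^{s-1}V\le C(k)L^{2/s}V.\tag{9}$$

*Step 4. Chaining.* Let $F$ be the event that $X_p<-1$ and $X_q>0$ for some $[p,q]\in\mathcal D_1\cup\dots\cup\mathcal D_L$. For such an interval $\int_{-1}^0\ell_I\,dy\ge\frac12$, so (6) gives $\mathbf P(F)\le2LV$.

On $E\setminus F$, choose $t\le N$ with $X_t>1$. Remove from $[0,1]$ all the intervals

$$[x_i,x_i+2\theta_b),\qquad 0\le b<d,\quad 0\le i<L,\quad m^b\mid i.$$

Their total length is $\frac12$, so the remaining set $\mathcal Y$ has measure at least $\frac12$.

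For $y\in\mathcal Y$, let $j$ be the first index with $x_{j+1}>y$. Then $x_j\ge-1$, because $F$ does not occur. Also $x_i\le y$ for all $i\le j$, and hence $x_{j[b]}\le y-2\theta_b$ for $0\le b<d$.

Let $a<d$ be the largest index with $\theta_a\le y-x_j$. It exists because $j[0]=j$. For $a<b<d$ we have

$$x_j-x_{j[b]}>(y-\theta_b)-(y-2\theta_b)=\theta_b.$$

Thus $j$ is $a$-good, and $x_{j+1}-x_j\ge\theta_a$. For $I=[t_j,t_{j+1}]\in\mathcal D_{j+1}$ it follows that

$$\int(\mathbf 1_{G_{a,j}})_I\,\ell_I\,dy\ge\int_0^{\theta_a}(x_{j+1}-x_j-w)\,dw\ge\tfrac12\theta_a(x_{j+1}-x_j).$$

The intervals $[x_j,x_{j+1})$ obtained in this way cover $\mathcal Y$. Therefore, on $E\setminus F$,

$$\frac12\le\sum_{a<d}\frac2{\theta_a}\sum_{j<L}\sum_{I\in\mathcal D_{j+1}}\int(\mathbf 1_{G_{a,j}})_I\,\ell_I\,dy.$$

Take expectations and use (6) and (9):

$$\mathbf P(E\setminus F)\le16dL\sum_{a<d}n_a\le C(k)L^{1+2/s}V.$$

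Since $2/s\le3/\sqrt k$, the theorem is proved. ∎

To state the LIL with exact constants, let $h$ be a continuous, strictly increasing function on $[0,\infty)$ with $h(0)=0$, regularly varying at infinity with index $r>0$. Put $v_h(n)=h^{-1}(\log\log(n+3))$, and consider the conditions

$$\sigma(n)=n^\gamma\ \ (\gamma>0),\qquad\sup_n\mathbf P(|S(n)|>x\sigma(n))\le e^{-(1+o(1))h(x)}\quad(x\to\infty).\tag{10}$$

**Theorem 2.** *(a) If $S$ is a martingale of order $k$ satisfying (1), then*

$$W(v;u)\le C\inf_R\sum_j[\log(B(j)-A(j)+2)]^{\kappa(k)}\exp\Big(-\phi^*\Big(c'u\,\frac{\sigma(A(j))v(A(j))}{\sigma(B(j))}\Big)\Big),\tag{11}$$

*where $C$ and $c'$ depend only on $k$, $\phi^*$ and the constant in (1).*

*(b) If $S$ is a martingale of order $k$ satisfying (10), then*

$$\limsup_{n\to\infty}\frac{|S(n)|}{\sigma(n)v_h(n)}\le(1+\kappa(k))^{1/r}\quad\text{a.s.}\tag{12}$$

*The right side may be replaced by $2^{1/r}$ if $S$ has growing order, and by $1$ if $S$ is a martingale.*

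**Proof.** (a) The increments are orthogonal, so $\sigma$ is nondecreasing. The contribution of a block $[A,B]$ is thus at most

$$\mathbf P\big(\max_{A\le n\le B}S(n)/\sigma(B)>x\big),\qquad x=u\sigma(A)v(A)/\sigma(B).$$

For $x\ge2$, apply (5) with $z=x/2$ and $\beta=1$. With $\xi=S(B)/\sigma(B)$, condition (1) and convexity give

$$\mathbf E(\xi-x/2)_+^2\le(\mathbf E\xi^4)^{1/2}\,\mathbf P(\xi>x/2)^{1/2}\le C\exp(-\phi^*(cx/4)).$$

The case $x<2$ is covered by increasing $C$. Summation over the blocks gives (11).

(b) All moments of $S(n)/\sigma(n)$ are bounded in $n$. By Hölder's inequality, $\mathbf E(S(n)/\sigma(n)-x)_+^2\le e^{-(1+o(1))h(x)}$ uniformly in $n$. Fix $\lambda>1$ and $K>0$ with $K^r>1+\kappa(k)$, and put $m_i=\lceil\lambda^i\rceil$. By (5),

$$\mathbf P\Big(\max_{m_{i-1}\le n\le m_i}S(n)>\big(Kh^{-1}(\log i)+1\big)\sigma(m_i)\Big)\le i^{\kappa(k)-K^r+o(1)},$$

which is summable. On this block $v_h(n)\sim h^{-1}(\log i)$. The Borel–Cantelli lemma, applied to $S$ and $-S$, bounds the upper limit in (12) by $K\lambda^\gamma$. Now let $K$ and $\lambda$ decrease.

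The argument uses (3) only for large $n$, so it applies with every $k$ to a sequence of growing order. For a martingale, Doob's inequality gives (5) without the logarithm. ∎

## 3. Examples.

The following constructions show that no finite order removes the logarithm from (5) and (11), and that the constant $2^{1/r}$ is exact.

**A. A sequence that rises and returns.**

**Theorem 3.** *Let $k\ge1$ and $0<\delta<1$. For all large $N$ there is a martingale $X_0,\dots,X_N$ of order $k$, with $X_0=0$ and $|X_t|\le1$, such that*

$$\mathbf P\big(\max_tX_t\ge1-\delta,\ X_N=0\big)\ge1-C(k,\delta)\frac{\log\log N}{\log N}.\tag{13}$$

*In particular, for no $k$ can the exponent $\kappa(k)$ in (5) be replaced by a number below $1$.*

The typical path will make one excursion above each level and then step down. This step is predictable to an observer who has seen the excursion. We balance it with rare paths that make many excursions. The interpolation step uses the symmetrization argument of Minsky and Papert [5]. Repairing a law by mixing in compensating laws is also the method of [4], where the quantities repaired are covariances.

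**Proof.** Fix an integer $K\ge1/\delta$. For a large integer $D$ put $J=KD$ and $H=J+D$. We work with integer paths in $[-H,H]$. Call a finite positive measure on paths *fair* if it is a multiple of the law of a martingale of order $k$. Set

$$q_j=D^{-1}(1+C_0/D)^{J-j},\qquad1\le j\le J,$$

where $C_0=C_0(k)$ is determined below. For large $D$ we have $1/D\le q_j\le e^{C_0K}/D\le1$.

By downward induction on $j$ we construct measures $\pi_j$ and $\alpha_j$, on paths of a common length $N_j$ starting at $j$, such that:

- $\pi_j$ has mass $1$, and its paths visit $J$ and end at $j-1$;
- $\alpha_j$ has mass at most $q_j$, and its paths end at $H$ or $-H$;
- $\pi_j+\alpha_j$ is fair.

For $j=J$ take a single step, to $J-1$ with mass $1$ and to $H$ with mass $1/D$.

Let $j<J$. Write $q=q_{j+1}$, let $p\le q$ be the mass of $\alpha_{j+1}$, and put $M=\lceil1/q\rceil$. Then $M\le D$ and $1\le Mq\le2$. In the induction step, constants depend only on $k$.

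Divide time into $M+1$ *blocks*, each made of $kM$ *slots* of length $N_{j+1}+1$. An *excursion* fills a slot: it is a step from $j$ to $j+1$, followed by a path of $\pi_{j+1}$ or $\alpha_{j+1}$. In the first case it *returns* to $j$. A *jump* from $j$ is always made at the first step of a slot. After a jump, or an excursion that does not return, the path stays constant. When nothing else is prescribed, it rests at $j$.

Let $U_{i,n}$ be the law of the path that makes independent returning excursions, with law given by $\pi_{j+1}$, in a uniformly chosen set of $n$ slots of block $i$. Let $g$ be a function of $k$ coordinates of the path. Write $U_{i,n}(g)$ for its mean and $g_0$ for its value on the constant path.

Given the chosen set, the mean of $g$ depends on the membership of at most $k$ slots. The probability that $l$ specified slots are all chosen is $\binom nl/\binom{kM}l$. Hence $U_{i,n}(g)$ is a polynomial in $n$ of degree at most $k$. Interpolation at $0,M,\dots,kM$ gives

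$$U_{i,1}(g)-g_0=\sum_{l=1}^kc_l\,\big(U_{i,lM}(g)-g_0\big),\qquad|c_l|\le C/M.\tag{14}$$

Here $c_l=\Lambda_l(1/M)$, where $\Lambda_0,\dots,\Lambda_k$ are the Lagrange polynomials for the nodes $0,\dots,k$. The bound holds because $\Lambda_l(0)=0$ for $l\ge1$.

The new measure is the sum of three parts.

*(i) Main part.* Choose $i\in\{1,\dots,M\}$, a slot in block $i$ and a slot in block $i+1$, uniformly and independently. Make an excursion in the first slot according to $\pi_{j+1}+\alpha_{j+1}$. If it returns, jump to $j-1$ in the second slot. The returning paths form $\pi_j$. The others have mass $p$.

*(ii) Paths with many excursions.* A *trial* is the following probability law on one slot. With probability $1/(H+j+1)$ jump to $-H$. Otherwise make an excursion according to $(\pi_{j+1}+\alpha_{j+1})/(1+p)$. The first step of a trial has mean zero. A trial returns with probability $1/\rho$, where

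$$\rho=(1+p)\Big(1+\frac1{H+j}\Big)\le(1+q)^2.$$

For each $i\le M$ and each $l$ with $c_l\ne0$, choose $lM$ slots of block $i$ uniformly, and perform independent trials in them for as long as they return. If all return, jump to $H\operatorname{sign}c_l$ in a uniformly chosen slot of block $i+1$. Let $d_l\ge D$ be the length of this jump. Give the resulting law the weight

$$\rho^{lM}|c_l|/(Md_l).$$

Since $\rho^{lM}\le e^{4k}$, these weights add up to at most $Cq/D$. All these paths end at $\pm H$.

*(iii) Correction.* We compute the integral of $g\cdot(X_{t+1}-X_t)$ under (i) and (ii), where $g$ depends on $k$ coordinates up to time $t$.

If the step is not the first of its slot, only excursions contribute. Given all earlier choices, the remainder of an excursion is fair, so the integral is zero.

At the first step of a slot in block $i$ the trials contribute zero, and the integral equals

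$$\frac1{kM^2}\Big[(1+p)g_0\,\mathbf 1_{i\le M}+\Big(\sum_lc_lU_{i-1,lM}(g)-U_{i-1,1}(g)\Big)\mathbf 1_{i\ge2}\Big].$$

By (14) this is $e_ig_0$, where

$$e_i=\frac1{kM^2}\Big[(1+p)\mathbf 1_{i\le M}+\Big(\sum_lc_l-1\Big)\mathbf 1_{i\ge2}\Big].$$

We cancel it, for all $g$ at once, by adding the path that rests until this slot and then jumps to $-H\operatorname{sign}e_i$. The mass needed is at most $|e_i|/D$. The sum of $|e_i|$ over all slots is at most $p+\sum_l|c_l|+C/M\le Cq$. Thus the corrections have total mass at most $Cq/D$.

The sum of the three parts is fair. Let $\alpha_j$ be this sum minus $\pi_j$. Its mass is at most $q(1+C_0/D)=q_j$ for a suitable $C_0(k)$. Also

$$N_j=(M+1)kM(N_{j+1}+1)\le4kD^2N_{j+1}.$$

This completes the induction.

Finally, perform one trial from level $j=0$ and divide the path by $H$. The result is a martingale of order $k$. With probability at least $(1+q_1)^{-2}\ge1-2e^{C_0K}/D$, it reaches $J/H\ge1-\delta$ and ends at $0$.

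Its length is at most $2(4kD^2)^{KD}$. For $D=\lfloor\log N/(3K\log\log N)\rfloor$ and large $N$ this is at most $N$. Extending the path by its last value gives (13). ∎

**B. Exactness of the constant, with prescribed marginals.**

**Theorem 4.** *Let $\xi$ have variance $1$ and a bounded even density $f$, nonincreasing on $[0,\infty)$, with $-\log f(x)\sim h(x)$ as $x\to\infty$. Let $\sigma(n)=n^\gamma$, $\gamma>0$. For every $k$ there is a martingale $S$ of order $k$, which also has growing order, such that each $S(n)$ is distributed as $\sigma(n)\xi$ and*

$$\limsup_{n\to\infty}\frac{S(n)}{\sigma(n)v_h(n)}=2^{1/r}\quad\text{a.s.}$$

We use Strassen's theorem [6] in the following form. Suppose that two finite positive measures $\nu,\nu'$ on the line have equal masses and equal finite first moments, and that $\int(x-y)_+\,d\nu\le\int(x-y)_+\,d\nu'$ for every $y$. Then some Markov kernel, whose mean at each point $x$ is $x$, carries $\nu$ to $\nu'$.

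**Proof.** For $0<\varepsilon<1$ and $x>0$ we have $\int_x^\infty f\le f(x)^{1-\varepsilon}\int f^\varepsilon$. So these marginals satisfy (10), and Theorem 2 will give the inequality "$\le$".

*The pieces.* Apply Theorem 3 with length $N_i=\lfloor2^{i/2}\rfloor$, letting $k_i\to\infty$ and $\delta_i\to0$ slowly enough. For all large $i$ we obtain a sequence $X^{(i)}$ of order $k_i\ge k$, for which the event in (13) fails with probability at most $q_i=i^{-1}\log^2i$. Extend it by constants in both directions.

Put $Z_t=X^{(i)}_{t-\tau}$, where $\tau$ is independent and uniform on $\{0,\dots,T_i-1\}$, with $T_i=\lfloor2^i/\log i\rfloor$. Then $Z$ has order $k_i$ and $Z_0=0$. For large $i$ and all $t,y$,

$$\mathbf P(Z_t\ne0)\le q_i+N_i/T_i\le2q_i,\qquad\mathbf E(Z_{t+1}-y)_+-\mathbf E(Z_t-y)_+\le q_i/T_i.\tag{15}$$

The second bound holds because $\mathbf E(X^{(i)}_t-y)_+$ is nondecreasing in $t$, with total increase at most $\mathbf E|X^{(i)}_{N_i}|\le q_i$.

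Let $a_i$ be the largest integer with

$$f(a_i+1)\ge i^{-2}\exp\sqrt{\log i},\tag{16}$$

and put $b_i=\sqrt{a_i}$, $\sigma_i=\sigma(2^i)$. By regular variation, $h(a_i)\sim2\log i$. Hence $a_i\sim2^{1/r}v_h(2^i)$ and $a_i=(\log i)^{1/r+o(1)}$.

*The construction.* Start with $S(1)=\xi$. Suppose that $S$ has been defined up to time $2^i$. If $i$ is large and $|S(2^i)|\le b_i\sigma_i$, toss an independent coin with success probability $1/i$. On success put

$$S(n)=S(2^i)+(a_i-b_i)\sigma_iZ_{n-2^i},\qquad2^i\le n\le2^{i+1},$$

with $Z$ independent of the past and of the coin.

Let $\mu_n$ be the law of $S(n)$ restricted to the event of success. For small $i$ put $\mu_n=0$. Define

$$\nu_n=\operatorname{Law}(\sigma(n)\xi)-\mu_n,\qquad2^i\le n\le2^{i+1}.$$

These measures have equal masses and first moments. We check the other hypotheses of Strassen's theorem for large $i$.

By (15), the density of $\mu_n$ is at most

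$$\frac1{i\sigma_i}\Big[f(x/\sigma_i)+2q_if(0)\,\mathbf 1\{|x|\le a_i\sigma_i\}\Big].$$

The density of $\sigma(n)\xi$ is at least $2^{-\gamma}f(x/\sigma_i)/\sigma_i$. By (16), $q_i/i=o(f(a_i))$. Thus $\nu_n\ge0$.

When $n$ increases by one, $\int(x-y)_+\,d\mu_n$ does not change if $|y|\ge a_i\sigma_i$. For other $y$, by (15), it increases by at most

$$\frac{a_i\sigma_iq_i}{iT_i}\le\sigma_i2^{-i}\,i^{-2}(\log i)^C.$$

On the other hand, by the symmetry of $\xi$,

$$\mathbf E(\sigma(n+1)\xi-y)_+-\mathbf E(\sigma(n)\xi-y)_+=\int_{\sigma(n)}^{\sigma(n+1)}\mathbf E\big[\xi;\ \xi>|y|/w\big]\,dw.$$

This is always nonnegative, and it is at least $c\,\sigma_i2^{-i}f(a_i+1)$ when $|y|\le a_i\sigma_i$. By (16), $\int(x-y)_+\,d\nu_n$ is nondecreasing in $n$.

Outside the event of success, let $S$ follow Strassen's kernels from $\nu_n$ to $\nu_{n+1}$. Then every $S(n)$ has the required law. Given the past at time $2^i$ and the coin, the next block is either a martingale or a martingale of order $k_i$. Hence $S$ has order $k$ and growing order.

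*The upper limit.* Since $h(b_i)=(\log i)^{1/2+o(1)}$, the series $\sum_ii^{-1}\mathbf P(|\xi|>b_i)$ converges. Therefore

$$\sum_ii^{-1}\mathbf 1\{|S(2^i)|\le b_i\sigma_i\}=\infty\quad\text{a.s.}$$

By Lévy's conditional Borel–Cantelli lemma, almost surely there are infinitely many $i$ for which the coin succeeds and $Z$ reaches $1-\delta_i$. For such $i$,

$$S(n)\ge\big[(1-\delta_i)(a_i-b_i)-b_i\big]\sigma_i=(1-o(1))a_i\sigma_i$$

at some time $n$ with $2^i\le n\le2^i+T_i+N_i=(1+o(1))2^i$. This gives the inequality "$\ge$". ∎

With $h(x)=x^2/2$ and $\gamma=1/2$, Theorems 2 and 4 give (4), and the value $\sqrt2$ for growing order. The martingale value $1$ is attained by the Gaussian random walk.

**C. Failure of the bound (2).** Fix $k$. For $i\ge i_0$ take independent sequences $X^{(i)}$ from Theorem 3, with $\delta=\frac12$ and lengths $N_i=\lceil\exp\exp(2\cdot4^i)\rceil$. If $i_0$ is large, the event in (13) fails with probability at most $\exp(-4^i)$.

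Let $S(1)$ be an independent random sign, and append in turn the increments of the sequences $2^iX^{(i)}$. The result is a martingale of order $k$.

By Jensen's inequality, $\mathbf E\exp(\lambda X^{(i)}_t)\le\mathbf E\exp(\lambda X^{(i)}_{N_i})$. Using $e^x\le1+x+x^2e^{|x|}$, we obtain

$$\log\mathbf E\exp(\lambda2^iX^{(i)}_t)\le\begin{cases}\lambda^24^i\exp(-4^i/2),&|\lambda|\le2^{i-1},\\ |\lambda|2^i,&|\lambda|>2^{i-1}.\end{cases}$$

Summation over $i$ gives $\log\mathbf Ee^{\lambda S(n)}\le C\lambda^2$. Thus $1\le\sigma(n)\le C$, and (1) holds with $\phi^*(x)=x^2/2$.

Almost surely, all but finitely many $X^{(i)}$ reach $\frac12$ and end at $0$. On the $i$-th block $\log\log n\le(2+o(1))4^i$, so

$$\limsup_{n\to\infty}\frac{S(n)}{\sqrt{\log\log n}}\ge\frac1{2\sqrt2}\quad\text{a.s.}$$

Now let $v(n)\uparrow\infty$ with $v(n)=o(\sqrt{\log\log n})$. Then $W(v;u)=1$ for every $u$. But the right side of (2) tends to $0$ as $u\to\infty$, as a partition with $v(A(j))\ge j$ for $j\ge2$ shows. So (2) fails at every finite order, whatever constants are used in it.

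## 4. Concluding remarks.

**1.** Estimates with unspecified constants need not distinguish finite order from the full martingale property. Suppose that $\sigma(n)=n^\gamma$, that $\phi^*(x)=x^r$ for large $x$, and that $v(n)=[\log\log(n+3)]^{1/r}$. Then (11), with $A(j)=3^{j-1}$, gives $W(v;u)\le\exp(-cu^r)$ for large $u$. In this case the estimate (14) of [1] holds already at order one. The difference appears in the LIL constant, and in examples with bounded variance.

**2.** We have found $\lim_kc(k)$, but not $c(k)$ for an individual $k$. We do not know whether $c(k)=\sqrt2$ for some finite $k$, and we do not claim that the rate $k^{-1/2}$ in (4) is optimal.

**3.** In Example B the order grows slowly with $n$. If (3) holds with $k=n$, the constant drops from $\sqrt2$ to $1$. It would be interesting to know at what rate of growth this happens.
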